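# A Note on the Abstractions for Which Observation Consistency Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Observation consistency is a condition used to transfer observability between a discrete-event plant and its abstraction. It is undecidable for linear, deterministic context-free plants, and even for finite automata. We ask which abstractions are responsible, and answer the question for every fixed regular abstraction. For plants generated by labeled Petri nets, possibly unbounded, the condition is decidable if and only if the unobservable factors of the abstraction form a bounded language. The border for finite automata is exactly the same. We also determine the border for prefix closures of marked Petri net languages, where strictly fewer abstractions are decidable. For linear, deterministic context-free plants, the condition is decidable only for those abstractions for which it always holds.

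## 1. Introduction

Hierarchical control of discrete-event systems [3] replaces a large plant by a small abstraction and designs the supervisor there. Under partial observation, this requires that the two levels agree on what can be distinguished. Boutin et al. [2] introduced *observation consistency* (OC) for this purpose. Together with a local condition and a nonconflictingness assumption, it guarantees that a specification is observable on the high level exactly when it is observable on the low level.

Masopust [15] proved that OC is undecidable for linear, deterministic context-free plants. Komenda and Masopust [14] showed that it is PSPACE-hard for finite automata and expressed it as an inclusion of relations. Recently, Miao, Komenda, Masopust, and Ji [16] proved that it is undecidable for finite automata. They also showed that it is PSPACE-complete for automata in which every cycle contains an observable high-level event.

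The reduction in [15] has a curious feature. All its plants have the same abstraction, the four-string language $\{\varepsilon,@,@@,\#\}$. For finite automata, this abstraction causes no difficulty, because only finitely many pairs of strings have to be tested. The abstraction is the object that the designer chooses and inspects, and so it is natural to ask: *for which finite-state abstractions can observation consistency be decided, and how does the answer depend on the kind of plant underneath?*

In this paper, we answer the question for all regular abstractions and four classes of plants (Theorem 3). The central result is positive. If the abstraction is regular and its unobservable factors lie in a language of the form $w_1^*\cdots w_k^*$, then OC is decidable for arbitrary labeled Petri nets. In the decidable class of [16], the plant is finite-state and there are only finitely many such factors. Here the plant may have infinitely many states, its low-level behavior is unrestricted, and the abstraction may have unobservable cycles. The result cannot be extended to any other regular abstraction, since for each of them OC is undecidable already for finite automata.

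The algorithm combines the well-quasi-ordering argument of Jančar, Esparza, and Moller [12] with the Karp–Miller construction [13] and a theorem of Hauschildt [8]. The new difficulty is that two strings with the same observation can drift arbitrarily far apart between observable events, which makes the search infinitely branching. The lower bounds develop the two-branch constructions of [15, 16] so that they work under any prescribed abstraction. A classical model for classifications of this kind is Hopcroft's theorem [10] on the containment of a fixed language in a context-free language, where boundedness is also the criterion.

## 2. Preliminaries and definitions

We use the standard notation of supervisory control and formal languages [3]. The empty string is $\varepsilon$, the prefix closure of $L$ is $\overline L$, and the Parikh vector of a string $w$ is $\Psi(w)$. Two strings are *comparable* if one is a prefix of the other. Pairs of strings are ordered by the prefix order componentwise. The *inverse* of $(t,t')$ is $(t',t)$.

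A language is *bounded* if it is contained in $w_1^*\cdots w_k^*$ for some strings $w_1,\dots,w_k$. For regular languages, this property is decidable and the strings can be computed. If $xy\ne yx$, then $\{x,y\}^*$ is not bounded. Conversely, if a trim finite automaton whose transitions are labeled by strings accepts an unbounded language, then some state has two cycles with noncommuting labels; see [5].

We present labeled Petri nets as vector addition systems with states, which define the same languages. A *net* $N$ over $\Sigma$ has a finite set $Q$ of states, $d$ counters, finitely many transitions $(q,a,\mathbf v,q')\in Q\times(\Sigma\cup\{\varepsilon\})\times\mathbb Z^d\times Q$, and an initial configuration $\kappa_0\in Q\times\mathbb N^d$. Such a transition leads from $(q,\mathbf x)$ to $(q',\mathbf x+\mathbf v)$ if $\mathbf x+\mathbf v\ge \mathbf 0$. The *generated language* $L(N)$ consists of the labels of all runs from $\kappa_0$. If a final configuration is specified, the *marked language* $L_m(N)$ consists of the labels of the runs that end in it. Marked languages include the generated ones and are effectively closed under union, intersection, and rational transductions, in particular under prefix closure; see [7].

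Configurations with the same state are ordered componentwise, and ${\downarrow}$ denotes downward closure. Nets are *monotone*: a run can be repeated from any larger configuration, and it then ends in a larger configuration. An *$\omega$-configuration* is an element $I$ of $Q\times(\mathbb N\cup\{\omega\})^d$, and ${\downarrow}I$ is the set of ordinary configurations below it. Transitions act on $\omega$-configurations with $\omega+z=\omega$. We use three standard facts.

- Every downward-closed set of configurations is a finite union of sets ${\downarrow}I$. We represent it in this way.
- The set ${\downarrow}I$ is directed. Hence, if it is contained in a finite union of downward-closed sets, it is contained in one of them.
- By the lemmas of Dickson and Higman, the downward-closed sets are well-quasi-ordered by inclusion. Thus every family of them has finitely many minimal members, and every member contains a minimal one.

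A set $X\subseteq\mathbb N^m$ is a *Petri set* if there are a net and a state $q$ such that $X=\{\mathbf x\mid (q,(\mathbf x,\mathbf 0))\text{ is reachable}\}$. Semilinear sets and Parikh images of marked languages are Petri sets. So is the set of triples $(\mathbf x,\mathbf n,\mathbf y)$ for which a given net has a run from $(q,\mathbf x)$ to $(q',\mathbf y)$ whose label has Parikh vector $\mathbf n$. Indeed, one can produce two copies of $\mathbf x$, run the net on one of them, and count the events.

Petri sets are effectively closed under union, product, projection, and intersection. The respective constructions choose one of two nets, run one net after the other, empty the discarded counters, and move tokens simultaneously from two copies to fresh counters. Consequently, a set defined from Petri sets and linear constraints by $\wedge$, $\vee$, and $\exists$ is effectively a Petri set.

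**Theorem 1** (Hauschildt [8]; see also [6]). *It is decidable whether a given Petri set is semilinear, and if it is, a semilinear representation can be computed.*

In particular, the inclusion $S\subseteq X$ of a semilinear set in a Petri set is decidable: test whether $S\cap X$ is semilinear and, if so, compare it with $S$.

## 3. Observation consistency

A *plant* is a nonempty prefix-closed language $L\subseteq\Sigma^*$. Let $\Sigma_o,\Sigma_{hi}\subseteq\Sigma$ be the observable and the high-level events, and put
$$C=\Sigma_{hi}\cap\Sigma_o,\qquad U=\Sigma_{hi}\setminus\Sigma_o .$$
Events outside $\Sigma_{hi}$ are *low-level*. We use the natural projections $A:\Sigma^*\to\Sigma_{hi}^*$, $P:\Sigma^*\to\Sigma_o^*$, and $P_{hi}:\Sigma_{hi}^*\to C^*$. The language $H=A(L)$ is the *abstraction* of $L$. Define
$$E(H)=\{(t,t')\in H\times H\mid P_{hi}(t)=P_{hi}(t')\},$$
$$S(L)=\{(A(s),A(s'))\mid s,s'\in L,\ P(s)=P(s')\}.$$
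Both relations are symmetric, and $S(L)\subseteq E(H)$.

**Definition 2** (Observation consistency [2]). A plant $L$ with abstraction $H$ is *observation consistent* if $S(L)=E(H)$.

A pair in $E(H)$ is *trivial* if it has the form $(t,t)$, $(t,ta)$, or $(ta,t)$ with $a\in U$. Otherwise, it is *critical*. Trivial pairs always belong to $S(L)$: if $ta\in H$, there is $sa\in L$ with $A(s)=t$, and $P(s)=P(sa)$. We associate two languages with $H$:

- $\mathrm{Cr}(H)$ is the set of strings that occur in critical pairs;
- $\mathrm{Un}(H)$ is the set of *unobservable factors*, that is, of strings over $U$ that are factors of strings of $H$.

As in [14], we encode pairs by single strings. Let $\Gamma=C\cup\{a^{(1)},a^{(2)}\mid a\in U\}$. For $i=1,2$, let $\pi_i:\Gamma^*\to\Sigma_{hi}^*$ be the homomorphism that fixes $C$, maps $a^{(i)}$ to $a$, and erases $a^{(3-i)}$. The *value* of $w$ is $\pi(w)=(\pi_1(w),\pi_2(w))$. If $H$ is regular, then
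$$W=\pi_1^{-1}(H)\cap\pi_2^{-1}(H)$$
is regular and prefix-closed, and $\pi(W)=E(H)$.

Let $e$ be the homomorphism with $e(c)=c$ for $c\in C$ and $e(a)=a^{(1)}a^{(2)}$ for $a\in U$. The values of the strings of $W_0=\overline{e(H)}$, together with their inverses, are exactly the trivial pairs. Let $W_{cr}$ consist of the strings $e(t)w\in W$ such that $\pi_1(w)$ and $\pi_2(w)$ have no nonempty common prefix and have total length at least two. Then $W_{cr}$ is regular, and $\pi(W_{cr})$ is the set of critical pairs. In particular, $\mathrm{Cr}(H)=\pi_1(W_{cr})$ is effectively regular, and so is $\mathrm{Un}(H)$.

## 4. Main result

A *Petri net plant* is a language $L(N)$. A *trimmed Petri net plant* is a nonempty language $\overline{L_m(N)}$, that is, the part of the behavior from which the final configuration can still be reached. Every regular plant is effectively a Petri net plant, and every Petri net plant is effectively a trimmed one.

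Fix $C$, $U$, and $H$. The problem $\mathrm{OC}(H)$ asks whether a given plant with abstraction $H$ is observation consistent. The low-level events, and which of them are observable, are part of the input. The equality $A(L)=H$ is a promise, and all our reductions satisfy it.

**Theorem 3.** *Let $H\subseteq\Sigma_{hi}^*$ be a nonempty prefix-closed regular language.*

1. *For Petri net plants, $\mathrm{OC}(H)$ is decidable if and only if $\mathrm{Un}(H)$ is bounded.*
2. *For regular plants, $\mathrm{OC}(H)$ is decidable if and only if $\mathrm{Un}(H)$ is bounded.*
3. *For trimmed Petri net plants, $\mathrm{OC}(H)$ is decidable if and only if $\mathrm{Cr}(H)$ is bounded.*
4. *For linear, deterministic context-free plants, $\mathrm{OC}(H)$ is decidable if and only if $\mathrm{Cr}(H)$ is empty. In that case, every plant with abstraction $H$ is observation consistent.*

*The conditions on $H$ are decidable, and the algorithms also work when an automaton for $H$ is part of the input.*

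For instance, if at most one high-level event is unobservable, then OC is decidable for all Petri net plants with a regular abstraction. The three borders are different, as the following table shows for $U=\{a,b\}$ and $C=\{c\}$. Its second row is the abstraction of [15].

| $H$ | linear, det. context-free | trimmed Petri net | Petri net, regular |
|---|---|---|---|
| $c^*\cup c^*a$ | always OC | always OC | always OC |
| $\{\varepsilon,a,aa,b\}$ | undecidable | decidable | decidable |
| $(a^*b^*c)^*a^*b^*$ | undecidable | undecidable | decidable |
| $\{a,b\}^*$ | undecidable | undecidable | undecidable |

### 4.1. An inclusion problem for Petri nets

Let $N$ be a net over $\Delta\cup\{\#\}$, where $\#\notin\Delta$. For a downward-closed set $D$ and $\mathbf n\in\mathbb N^\Delta$, let $\mathrm{post}(D,\mathbf n)$ be the downward closure of the set of configurations reachable from $D$ by a run with a label $v\#$, where $v\in\Delta^*$ and $\Psi(v)=\mathbf n$. The next lemma allows us to treat all vectors $\mathbf n$ at once.

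**Lemma 4.** *For downward-closed sets $D$ and $D'$, the set $\{\mathbf n\mid D'\subseteq\mathrm{post}(D,\mathbf n)\}$ is effectively a Petri set.*

**Proof.** Take two copies of the states of $N$. Keep the transitions labeled in $\Delta\cup\{\varepsilon\}$ in the first copy, and only the $\varepsilon$-transitions in the second. Let the $\#$-transitions lead from the first copy to the second, and relabel them by $\varepsilon$. Call this net $M$, and place $D$ in its first copy and $D'$ in its second.

The *weight* of a run of $M$ is the Parikh vector of its label. For $\omega$-configurations $I$ and $J$, let $X(I,J)$ be the set of all $\mathbf n$ such that every configuration in ${\downarrow}J$ lies below the end of some run of weight $\mathbf n$ from ${\downarrow}I$. If $D=\bigcup_I{\downarrow}I$ and $D'=\bigcup_J{\downarrow}J$, then, by directedness, the set in the statement is $\bigcap_J\bigcup_I X(I,J)$. It therefore suffices to show that $X(I,J)$ is effectively a Petri set.

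Suppose that a run of weight $\mathbf 0$ leads from an $\omega$-configuration $(q,\mathbf y)$ to $(q,\mathbf z)$, where $\mathbf z\ge\mathbf y$ and $\mathbf z\neq\mathbf y$. We then allow a *jump* from $(q,\mathbf y)$, of weight $\mathbf 0$, that replaces by $\omega$ every coordinate in which $\mathbf z$ exceeds $\mathbf y$.

*Claim.* We have $\mathbf n\in X(I,J)$ if and only if some sequence of transitions and jumps of total weight $\mathbf n$ leads from $I$ to an $\omega$-configuration $J'\ge J$.

Suppose that a transition or a jump leads from $I_1$ to $I_2$. Then every configuration in ${\downarrow}I_2$ lies below the end of an ordinary run of the same weight from ${\downarrow}I_1$. For a transition, start with sufficiently large values in the $\omega$-coordinates of $I_1$. For a jump, repeat its defining run sufficiently often, and then choose those starting values large enough. By monotonicity, these statements compose, which proves the "if" part.

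Conversely, let $\mathbf n\in X(I,J)$. Extend the states of $M$ so that they store the weight accumulated so far, allowing only weights at most $\mathbf n$. Build the Karp–Miller tree [13] of this net from $I$. It is a finite tree labeled by $\omega$-configurations, and the configurations below its labels are exactly those below configurations reachable from ${\downarrow}I$. By directedness, a single label with stored weight $\mathbf n$ is at least $J$.

It remains to see that every label is reached by transitions and jumps. The label of a child arises from that of its parent in two stages. A transition first gives an $\omega$-configuration $I_1$. Then, for each ancestor label $I_0\le I_1$, the coordinates in which $I_1$ exceeds $I_0$ are set to $\omega$. Consider the sequence of transitions on the branch from such an $I_0$ to $I_1$. It has weight $\mathbf 0$, because the stored weights agree. The coordinates that are finite in $I_1$ are finite along the whole branch, and on them the sequence has effect $I_1-I_0\ge\mathbf 0$. Hence the sequence can be executed from $I_1$, and also from any $\omega$-configuration obtained from $I_1$ by introducing more $\omega$'s. The second stage is thus realized by successive jumps, one for each ancestor that contributes a new $\omega$. This proves the claim.

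Every jump creates a new $\omega$, so there are $r\le d$ jumps. Fix $r$, the states $q_1,\dots,q_r$ at which they occur, and the successive sets $\Omega_0\subsetneq\dots\subsetneq\Omega_r$ of $\omega$-coordinates. Here $\Omega_0$ is the set of $\omega$-coordinates of $I$, and $\Omega_r$ contains those of $J$. Let $q_0$ and $q_{r+1}$ be the states of $I$ and $J$. There are finitely many such choices.

Let $M_j$ be $M$ without the counters in $\Omega_j$. For a fixed choice, the condition of the claim says that there are vectors $\mathbf x_j,\mathbf y_j,\mathbf z_j,\mathbf n_j$ such that:

- for $j\le r$, the net $M_j$ has a run of weight $\mathbf n_j$ from $(q_j,\mathbf x_j)$ to $(q_{j+1},\mathbf y_j)$;
- for $j<r$, the net $M_j$ has a run of weight $\mathbf 0$ from $(q_{j+1},\mathbf y_j)$ to $(q_{j+1},\mathbf z_j)$;
- for $j<r$, the vector $\mathbf z_j$ exceeds $\mathbf y_j$ in each coordinate of $\Omega_{j+1}\setminus\Omega_j$, and $\mathbf z_j=\mathbf y_j=\mathbf x_{j+1}$ outside $\Omega_{j+1}$;
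- $\mathbf x_0$ is the finite part of $I$, the vector $\mathbf y_r$ is at least $J$ outside $\Omega_r$, and $\mathbf n=\sum_j\mathbf n_j$.

This is an existentially quantified conjunction of Petri sets and linear constraints. ∎

Let $v=v_1\#\cdots v_m\#$ with $v_j\in\Delta^*$. We say that $N$ *matches* $v$ if $L(N)$ contains a string $v_1'\#\cdots v_m'\#$ in which each $v_j'$ is a permutation of $v_j$.

**Theorem 5.** *Given a net $N$ and a regular language $R\subseteq(\Delta^*\#)^*$, it is decidable whether $N$ matches every string of $R$.*

If all the $v_j$ have length one, this is the inclusion problem solved in [12]. If $N$ is a finite automaton, it follows from known results on regular trace languages [1].

**Proof.** Assume that $R\ne\emptyset$, and take a trim deterministic automaton for $R$ with transition function $\delta$ and initial state $r_0$. By Parikh's theorem, the sets
$$Y_{r,r'}=\{\Psi(v)\mid v\in\Delta^*,\ \delta(r,v\#)=r'\}$$
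are effectively semilinear. A *path* is a sequence $r_0,\mathbf n_1,r_1,\dots,\mathbf n_m,r_m$ with $\mathbf n_j\in Y_{r_{j-1},r_j}$. Its *estimate* is $D_m$, where $D_0={\downarrow}\kappa_0$ and $D_j=\mathrm{post}(D_{j-1},\mathbf n_j)$.

By monotonicity, $D_m\ne\emptyset$ if and only if $N$ matches the strings $v_1\#\cdots v_m\#$ with $\Psi(v_j)=\mathbf n_j$. The automaton is trim and $L(N)$ is prefix-closed. Hence $N$ matches all of $R$ if and only if all estimates are nonempty.

A negative answer is semidecidable. We enumerate the strings of $R$ and test their finitely many rearrangements for membership in $L(N)$, which is a coverability question.

For a positive answer, define a *certificate* to be a finite set $\mathcal I$ of pairs $(r,D)$, with $D$ nonempty and downward closed, such that $(r_0,{\downarrow}\kappa_0)\in\mathcal I$ and
$$Y_{r,r'}\subseteq\bigcup_{D':\,(r',D')\in\mathcal I}\{\mathbf n\mid D'\subseteq\mathrm{post}(D,\mathbf n)\}\tag{1}$$
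for all $(r,D)\in\mathcal I$ and all states $r'$. By Lemma 4 and Theorem 1, condition (1) is decidable. The existence of a certificate is therefore semidecidable.

Suppose that a certificate exists. By induction on $m$, the estimate of every path ending in $r$ contains a set $D$ with $(r,D)\in\mathcal I$. Hence all estimates are nonempty.

Conversely, suppose that all estimates are nonempty. Let $\mathcal I$ consist of $(r_0,{\downarrow}\kappa_0)$ and of the pairs $(r,D)$ in which $D$ is minimal among the estimates of paths ending in $r$. By well-quasi-ordering, $\mathcal I$ is finite. If $(r,D)\in\mathcal I$ and $\mathbf n\in Y_{r,r'}$, then $\mathrm{post}(D,\mathbf n)$ is the estimate of a path ending in $r'$, and so it contains a minimal one. Thus (1) holds.

Running the two searches in parallel decides the problem. ∎

### 4.2. The decidable cases

The *twin* of a net $N$ over $\Sigma$ is the following net $N^2$ over $\Gamma$. It runs two copies of $N$ on disjoint counters. The copies execute observable events jointly and all other transitions separately. A joint event of $C$ keeps its label, an event $a\in U$ of the $i$th copy is labeled $a^{(i)}$, and all other transitions are labeled $\varepsilon$. Then $\pi(L(N^2))=S(L(N))$. Likewise, if $L=L_m(N)$ is a plant and both copies are required to end in the final configuration, then $\pi(L_m(N^2))=S(L)$.

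**Proposition 6.** *If $H$ is regular and $\mathrm{Un}(H)$ is bounded, then $\mathrm{OC}(H)$ is decidable for Petri net plants.*

**Proof.** Let $L=L(N)$. Compute $w_1,\dots,w_k\in U^+$ such that $\mathrm{Un}(H)\subseteq w_1^*\cdots w_k^*$. Put
$$\Delta=C\cup\{\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k\},\qquad B=\alpha_1^*\cdots\alpha_k^*\beta_1^*\cdots\beta_k^* .$$
Let $f_1,f_2$ be the homomorphisms on $(\Delta\cup\{\#\})^*$ that fix $C$, satisfy $f_1(\alpha_j)=f_2(\beta_j)=w_j$, and erase the remaining letters. Write $f(v)=(f_1(v),f_2(v))$. The language
$$R=(BC\#)^*B\#\ \cap\ f_1^{-1}(H)\ \cap\ f_2^{-1}(H)$$
is regular. Every unobservable factor of a string of $H$ lies in $w_1^*\cdots w_k^*$, and hence $f(R)=E(H)$.

Consider a finite transducer that reads strings over $\Gamma$ and has two parsers. The $i$th parser reads the letters with superscript $(i)$ and nondeterministically cuts them into copies of $w_1$, then copies of $w_2$, and so on. On completing a copy of $w_j$, the first parser outputs $\alpha_j$ and the second outputs $\beta_j$. When neither parser is inside a copy, the transducer has two further options. It may read $c\in C$, output $c\#$, and restart both parsers, or it may output $\#$ and stop. Let $N'$ be the product of $N^2$ with this transducer, labeled by the outputs.

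We show that $N'$ matches $v\in R$ if and only if $f(v)\in S(L)$. Suppose that $f(v)=\pi(w)$ with $w\in L(N^2)$. Between consecutive letters of $C$, the parsers can follow the factorizations prescribed by $v$. The output then differs from $v$ only in the order of letters between consecutive symbols $\#$.

Conversely, suppose that a run of $N'$ matches $v$, and let $w\in L(N^2)$ be the string read by the transducer. The last segment of $v$ has no letter of $C$, so the transducer has stopped. The strings $w$ and $v$ have the same sequence of letters of $C$. If a segment of $v$ contains $n_j$ letters $\alpha_j$ for each $j$, then the first parser has read $w_1^{n_1}\cdots w_k^{n_k}$ in that segment, and similarly for the second parser. Thus $\pi(w)=f(v)$.

It follows that $L$ is observation consistent if and only if $N'$ matches every string of $R$. This is decidable by Theorem 5. ∎

**Proposition 7.** *If $H$ is regular and $\mathrm{Cr}(H)$ is bounded, then $\mathrm{OC}(H)$ is decidable for trimmed Petri net plants.*

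**Proof.** Since marked languages are closed under prefix closure, we may assume that $L=L_m(N)$. Compute strings with $\mathrm{Cr}(H)\subseteq w_1^*\cdots w_k^*$, and write $\varphi(\mathbf n)=w_1^{n_1}\cdots w_k^{n_k}$. For $K\subseteq\Gamma^*$, let
$$X_K=\{(\mathbf n,\mathbf n')\mid(\varphi(\mathbf n),\varphi(\mathbf n'))\in\pi(K)\}.$$
This set is the Parikh image of a rational transduction of $K$. The transducer has two parsers as above, but now both also read the letters of $C$ and neither is restarted. Hence $X_{W_{cr}}$ is semilinear and $X_{L_m(N^2)}$ is a Petri set. The plant is observation consistent if and only if $S(L)$ contains all critical pairs, that is, if and only if $X_{W_{cr}}\subseteq X_{L_m(N^2)}$. This is decidable by Theorem 1. ∎

### 4.3. The undecidable cases

We first construct plants with the prescribed abstraction $H$. Take new unobservable low-level events $\ell_1,\ell_2$, and a new observable low-level event $[\gamma]$ for each $\gamma\in\Gamma$. Define homomorphisms $h_i(\gamma)=[\gamma]\pi_i(\gamma)$. For $K\subseteq\Gamma^*$, put
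$$L_K=\overline{\ell_1h_1(K)\cup\ell_2h_2(K)} .$$

**Lemma 8.** *Let $K$ be prefix-closed with $W_0\subseteq K\subseteq W$. Then $A(L_K)=H$ and $S(L_K)=\pi(K)\cup\pi(K)^{-1}$. Moreover, two strings of $L_K$ with the same observation and the same first event are abstracted to a trivial pair.*

**Proof.** Every string of $L_K$ is abstracted to $\pi_i(w)$ for some $i$ and some $w\in K$. Since $e(H)\subseteq K\subseteq W$, we obtain $A(L_K)=H$. For $w\in K$, the strings $\ell_1h_1(w)$ and $\ell_2h_2(w)$ have the same observation. Hence $\pi(w)$ and its inverse belong to $S(L_K)$.

Now let $s,s'\in L_K$ have the same observation. Replacing $\varepsilon$ by $\ell_1$ if necessary, assume that they begin with $\ell_i$ and $\ell_j$. Their bracketed events spell the same string of $K$. If this string is empty, then both abstractions are empty. Otherwise, write it as $w\gamma$. Then
$$A(s)\in\{\pi_i(w),\pi_i(w\gamma)\},\qquad A(s')\in\{\pi_j(w),\pi_j(w\gamma)\}.$$
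If $i=j$, the pair is trivial, and so it lies in $\pi(W_0)\cup\pi(W_0)^{-1}$. Let $i\ne j$. If $\gamma\in C$, then the common observation shows whether $\gamma$ has been executed after the last $[\gamma]$. If $\gamma\notin C$, then one of $\pi_i,\pi_j$ erases $\gamma$. In both cases, the pair is $\pi(w)$ or $\pi(w\gamma)$ up to inversion. ∎

**Proposition 9.** *If $H$ is regular and $\mathrm{Cr}(H)\neq\emptyset$, then $\mathrm{OC}(H)$ is undecidable for linear, deterministic context-free plants.*

**Proof.** We reduce Post's Correspondence Problem [17], encoded as in [15]. For an instance $(u_{1,j},u_{2,j})_{j=1}^n$ and $i=1,2$, let
$$Z_i=\{j_1\cdots j_m\,\#\,(u_{i,j_1}\cdots u_{i,j_m})^R\,@\mid m\ge1\},$$
where the superscript $R$ denotes reversal and all letters are new observable low-level events. The instance has a solution if and only if $Z_1\cap Z_2\ne\emptyset$. Define
$$L=\overline{\ell_1Z_1h_1(W)\cup\ell_2Z_2h_2(W)} .$$
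Then $A(L)=H$. A deterministic pushdown automaton for $L$ reads $\ell_i$, pushes the indices, pops them while checking the reversed string, and continues as a finite automaton. It makes one turn, so $L$ is also linear.

If $z\in Z_1\cap Z_2$, then the strings $\ell_1zh_1(w)$ and $\ell_2zh_2(w)$ show that $\pi(w)\in S(L)$ for every $w\in W$. Thus $L$ is observation consistent.

Suppose that $Z_1\cap Z_2=\emptyset$, and let $s,s'\in L$ have the same observation. If the observation does not contain $@$, then both abstractions are empty. If it does, then its prefix $z$ ending in $@$ determines $i$, and both strings begin with $\ell_iz$. Deleting $z$ and applying Lemma 8 to $K=W$ shows that $(A(s),A(s'))$ is trivial. Since a critical pair exists, $L$ is not observation consistent. ∎

The remaining reductions have to control infinitely many critical pairs independently. The next lemma takes care of all the other pairs.

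**Lemma 10.** *Let $(\theta_\lambda)_{\lambda\in\Lambda}$ be a family of critical pairs such that*

1. *for $\lambda\ne\mu$, the pair $\theta_\lambda$ is comparable neither with $\theta_\mu$ nor with its inverse;*
2. *the set $T$ of strings over $\Gamma$ whose value is some $\theta_\lambda$ or its inverse is regular.*

*Let $K_0\subseteq\Gamma^*$ satisfy $\pi(K_0)\subseteq\{\theta_\lambda\mid\lambda\in\Lambda\}$, and put*
$$K=(W\setminus T\Gamma^*)\cup\overline{K_0\Gamma^*\cap W}.$$
*Then $A(L_K)=H$, and $L_K$ is observation consistent if and only if $\pi(K_0)$ contains every $\theta_\lambda$. If $K_0$ is regular, then $L_K$ is effectively regular. If $K_0$ is a marked language of a net, then $L_K$ is effectively a trimmed Petri net plant.*

**Proof.** The language $K$ is prefix-closed and contained in $W$. It contains $W_0$, because $W_0$ is prefix-closed and disjoint from $T$. Thus Lemma 8 applies. The last two assertions follow from the closure properties.

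Suppose that $L_K$ is observation consistent, and let $\lambda\in\Lambda$. Some $w\in K$ has value $\theta_\lambda$ or its inverse. Since $w\in T$, it belongs to the second part of $K$, and so it is comparable with some $v\in K_0$. Condition 1 gives $\pi(v)=\theta_\lambda$.

Conversely, suppose that $\pi(K_0)$ contains every $\theta_\lambda$, and let $w\in W$. We show that $\pi(w)\in S(L_K)$. If $w\notin T\Gamma^*$, then $w\in K$. Otherwise, $w=w'w''$ with $w'\in T$. Exchanging the two superscripts preserves $W$ and inverts values, and $S(L_K)$ is symmetric. We may therefore assume that $\pi(w')=\pi(v)$ for some $v\in K_0$. Then $vw''$ has the same value as $w$, so it belongs to $K_0\Gamma^*\cap W\subseteq K$. ∎

Both applications use the same code. For strings $x$ and $y$, put
$$x_0=xxy,\qquad x_1=xyx,\qquad x_2=yxx,$$
and for $z=z_1\cdots z_m\in\{0,1\}^*$, put $\langle z\rangle=x_{z_1}\cdots x_{z_m}x_2$. If $xy\ne yx$, then $x_0,x_1,x_2$ are distinct and have the same length. The strings $\langle z\rangle$ are then pairwise incomparable.

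**Proposition 11.** *If $H$ is regular and $\mathrm{Un}(H)$ is not bounded, then $\mathrm{OC}(H)$ is undecidable for regular plants.*

**Proof.** Take a trim automaton for $H$. Deleting its observable transitions and making all states initial and final gives an automaton for $\mathrm{Un}(H)$. Hence there are a string $p$ and noncommuting $x,y\in U^*$ with $p\{x,y\}^*\subseteq H$. For $z,z'\in\{0,1\}^*$, define
$$\theta_{z,z'}=(p\,x_0\langle z\rangle,\ p\,x_1\langle z'\rangle).$$
Both components have observation $P_{hi}(p)$, and every first component is incomparable with every second component. The pairs are therefore critical and satisfy condition 1 of Lemma 10. They form a product $F_1\times F_2$ of regular languages, and $\pi_1^{-1}(F_1)\cap\pi_2^{-1}(F_2)$ is regular. The same holds for the inverse pairs, which gives condition 2.

Let $\rho\subseteq\{0,1\}^*\times\{0,1\}^*$ be a rational relation. The relation $\{(x_0\langle z\rangle,x_1\langle z'\rangle)\mid(z,z')\in\rho\}$ over $U$ is rational, too. It is thus $\pi(K_1)$ for a computable regular language $K_1\subseteq(\Gamma\setminus C)^*$. Lemma 10 applied to $K_0=e(p)K_1$ gives a regular plant with abstraction $H$ that is observation consistent if and only if $\rho=\{0,1\}^*\times\{0,1\}^*$. This equality is undecidable [4]. ∎

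**Proposition 12.** *If $H$ is regular and $\mathrm{Cr}(H)$ is not bounded, then $\mathrm{OC}(H)$ is undecidable for trimmed Petri net plants.*

**Proof.** By Proposition 11, we may assume that $\mathrm{Un}(H)$ is bounded. Relabeling a trim automaton for $W_{cr}$ by $\pi_1$ gives an automaton for $\mathrm{Cr}(H)$. Hence there are $p,x,y,g\in\Gamma^*$ such that $p\{x,y\}^*g\subseteq W_{cr}$ and the strings $\pi_1(x),\pi_1(y)$ do not commute. The string $xy$ contains a letter of $C$, since otherwise $\{\pi_1(x),\pi_1(y)\}^*\subseteq\mathrm{Un}(H)$. So each of $x_0,x_1,x_2$ contains such a letter.

If $\pi_1(p')$ and $\pi_2(p')$ are incomparable for some $p'\in p\{x,y\}^*$, we replace $p$ by $p'$. For $z\in\{0,1\}^*$, define
$$v_z=p\langle z\rangle x_2g,\qquad\theta_z=(t_z,t_z')=\pi(v_z),\qquad r_z=\pi_1(p\langle z\rangle).$$
The pairs $\theta_z$ are critical. The strings $r_z$ are pairwise incomparable, and $r_z$ is a prefix of $t_z$. Hence the strings $t_z$ are pairwise incomparable. To obtain condition 1 of Lemma 10, we show that $t_z$ and $t'_{z'}$ are incomparable for $z\ne z'$. There are two cases.

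1. The strings $\pi_1(p)$ and $\pi_2(p)$ are incomparable. They are prefixes of $t_z$ and $t'_{z'}$, respectively, and we are done.
2. The strings $\pi_1(p')$ and $\pi_2(p')$ are comparable for all $p'\in p\{x,y\}^*$. Take $p'=p\langle z'\rangle x_2$. The string $r_{z'}$ is a prefix of $\pi_1(p')$, and so it is comparable with $\pi_2(p')$. It has fewer letters of $C$ than $\pi_2(p')$, and is therefore a prefix of it. Thus $t'_{z'}$ begins with $r_{z'}$, whereas $t_z$ begins with $r_z$.

For condition 2, split strings over $\Gamma$ into segments at the letters of $C$. Two strings have the same value exactly when they have the same sequence of letters of $C$ and their corresponding segments have the same values. The language $\{v_z\mid z\in\{0,1\}^*\}$ is regular, and the lengths of its segments have a common bound. A finite transducer can therefore replace each segment by an arbitrary segment with the same value. The language $T$ is the union of the result and its copy with exchanged superscripts, so it is regular.

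Let $Z\subseteq\{0,1\}^*$ be a marked language of a net. Then so is $K_0=\{v_z\mid z\in Z\}$. Lemma 10 gives a trimmed Petri net plant with abstraction $H$ that is observation consistent if and only if $Z=\{0,1\}^*$. Universality is undecidable for one-counter machines whose counter makes one reversal [11], and their languages are marked languages of nets. The alphabet can be made binary by using a block code and adding all strings that are not codes. ∎

**Proof of Theorem 3.** Items 1 and 2 follow from Propositions 6 and 11, and item 3 from Propositions 7 and 12. Item 4 follows from Proposition 9 and the fact that trivial pairs always belong to $S(L)$. The conditions on $H$ are decidable because $\mathrm{Un}(H)$ and $\mathrm{Cr}(H)$ are effectively regular. Finally, all constructions of Section 4.2 are effective in an automaton for $H$. ∎

### 4.4. Limits of the positive result

We close with three limits of Proposition 6. The last concerns *modified observation consistency* (MOC) [14]. This condition requires that, for all $s\in L$ and $t'\in A(L)$ with $P_{hi}(A(s))=P_{hi}(t')$, there is $s'\in L$ with $A(s')=t'$ and $P(s')=P(s)$.

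**Proposition 13.** *Consider Petri net plants with $U=\{a\}$ in which $a$ occurs at most once in each string.*

1. *If the abstraction is not required to be regular, then OC is undecidable.*
2. *If the abstraction is regular and given with the input, then OC has no algorithm with a primitive recursive running time.*
3. *MOC is undecidable even for the abstraction $\{\varepsilon,a\}$.*

**Proof.** Let $K_1,K_2\subseteq C^*$ be languages generated by nets, and let $o_0,o_1,o_2$ be observable low-level events. The plant
$$L=\overline{o_0K_1\cup o_1aK_1\cup o_2\{\varepsilon,a\}K_2}$$
is generated by a net and has abstraction $\{\varepsilon,a\}(K_1\cup K_2)$. Up to inversion, its critical pairs are $(v,av)$ with $\varepsilon\ne v\in K_1\cup K_2$. Such a pair lies in $S(L)$ exactly when $v\in K_2$. Thus $L$ is observation consistent if and only if $K_1\subseteq K_2$.

Inclusion and equality of generated languages are undecidable [7], which gives item 1. For $K_1=C^*$, the abstraction is regular. Universality of generated languages is Ackermann-hard already for nets with one counter [9], which gives item 2.

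For item 3, let $K_1$ and $K_2$ be generated languages over observable low-level events. The plant $K_1\cup aK_2$ satisfies MOC if and only if $K_1=K_2$. ∎

## 5. Conclusion

We have determined, for every regular abstraction, whether observation consistency is decidable for regular plants, Petri net plants, trimmed Petri net plants, and linear, deterministic context-free plants. For the last class, the four-string abstraction of [15] is typical, since a single critical pair makes the problem undecidable. Non-regularity of the plant is not in itself the obstacle, however. Passing from finite automata to unbounded Petri nets loses none of the decidable regular abstractions.

Our algorithm for Petri nets consists of two searches run in parallel, and we have not derived an upper bound on its complexity. The exact complexity of $\mathrm{OC}(H)$ as a function of $H$ is left open.

## References

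[1] IJ. J. Aalbersberg, H. J. Hoogeboom, Characterizations of the decidability of some problems for regular trace languages, Math. Systems Theory 22 (1989).

[2] O. Boutin, J. Komenda, T. Masopust, K. Schmidt, J. H. van Schuppen, Hierarchical control with partial observations: Sufficient conditions, in: Proc. IEEE CDC-ECC, 2011.

[3] C. G. Cassandras, S. Lafortune, Introduction to Discrete Event Systems, 2nd ed., Springer, 2008.

[4] P. C. Fischer, A. L. Rosenberg, Multitape one-way nonwriting automata, J. Comput. System Sci. 2 (1968).

[5] S. Ginsburg, E. H. Spanier, Bounded regular sets, Proc. Amer. Math. Soc. 17 (1966).

[6] R. Guttenberg, W. Czerwiński, S. Lasota, Reachability and related problems in vector addition systems with nested zero tests, arXiv:2502.07660, 2025.

[7] M. Hack, Decidability Questions for Petri Nets, Ph.D. thesis, MIT, 1976.

[8] D. Hauschildt, Semilinearity of the Reachability Set Is Decidable for Petri Nets, Report FBI-HH-B-146/90, Universität Hamburg, 1990.

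[9] P. Hofman, P. Totzke, Trace inclusion for one-counter nets revisited, Theoret. Comput. Sci. 735 (2018).

[10] J. E. Hopcroft, On the equivalence and containment problems for context-free languages, Math. Systems Theory 3 (1969).

[11] O. H. Ibarra, Restricted one-counter machines with undecidable universe problems, Math. Systems Theory 13 (1979).

[12] P. Jančar, J. Esparza, F. Moller, Petri nets and regular processes, J. Comput. System Sci. 59 (1999).

[13] R. M. Karp, R. E. Miller, Parallel program schemata, J. Comput. System Sci. 3 (1969).

[14] J. Komenda, T. Masopust, Hierarchical supervisory control under partial observation: Normality, arXiv:2203.01444, 2022.

[15] T. Masopust, A note on undecidability of observation consistency for non-regular languages, arXiv:1201.1754, 2012.

[16] S. Miao, J. Komenda, T. Masopust, Y. Ji, Supervisory control under partial observation: Where observation consistency becomes decidable, arXiv:2609.27899, 2026.

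[17] E. L. Post, A variant of a recursively unsolvable problem, Bull. Amer. Math. Soc. 52 (1946).
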